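\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\rmdp}{\mathcal{M}}
\newcommand{\uncert}{\mathcal{P}}
\newcommand{\rat}{\mathcal{R}}
\newcommand{\val}{\mathit{Val}}

\title{Characterizing Robustness Curves of\\ Long-run Average Reward Robust MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Markov decision process (RMDP) surrounds each nominal transition distribution by an uncertainty set. Scaling these sets by a radius $\theta\in[0,1]$ turns the optimal value into a function of $\theta$, which we call the robustness curve. We determine exactly which functions are robustness curves of polytopic RMDPs with long-run average reward. These curves are non-increasing and piecewise rational. We show that they also obey a non-local law: each non-constant piece, continued to all of $(0,1)$, takes every value that it contributes to the curve exactly once, and with non-zero slope. Our main result is that this law and continuity on $(0,1)$ are the only further restrictions, apart from the absence of poles. We give a second exact characterization for RMDPs whose uncertainty leaves the transition graph fixed. There, a curve that stops falling never falls again. Finally, we characterize the radii at which an RMDP with rational data ceases to guarantee a rational threshold. Within $(0,1)$, they are precisely the algebraic numbers that have no other Galois conjugate in $(0,1)$.
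\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent{\bf Robust Markov decision processes.} The transition probabilities of a Markov decision process (MDP)~\cite{Puterman} are usually estimates. A robust MDP (RMDP)~\cite{Nilim,Iyengar} accounts for this by letting an adversarial environment pick each transition distribution from an uncertainty set. Chatterjee, Goharshady, Karrabi, Novotn\'y and \v{Z}ikeli\'c~\cite{CGKNZ} showed that, when these sets are polytopes, an RMDP with long-run average reward reduces to a finite turn-based stochastic game.

\smallskip\noindent{\bf Robustness curves.} Uncertainty sets typically come with a size parameter. Both benchmarks of~\cite{CGKNZ}, the contamination model and Frozen Lake, take a nominal MDP and scale a fixed polytope around each of its transitions. We call the scale $\theta\in[0,1]$ the {\em radius}, and the optimal value as a function of $\theta$ the {\em robustness curve}. The curve records how much reward each level of caution costs. We ask: {\em which functions are robustness curves of polytopic RMDPs?}

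The reduction of~\cite{CGKNZ} implies that a robustness curve is non-increasing, piecewise rational and continuous on $(0,1)$. One might expect every such function with polynomial pieces to occur. This is false. The parabola $(\theta-\frac23)^2$ decreases until $\theta=\frac23$, and a robustness curve can follow it on $[0,\frac13]$. Yet no RMDP, of any size, has a curve that follows it on an interval reaching beyond $\frac13$.

\smallskip\noindent{\bf Prior work and challenges.} Much is known about long-run average RMDPs at a fixed radius, including the structure of optimal policies~\cite{CGKNZ,GPV} and algorithms for general uncertainty sets~\cite{Wang,MWW}. The games produced by the reduction now admit a quasi-polynomial algorithm~\cite{OpenAI}. Dependence on the radius has been studied through bounds, for instance on the gap between robust and nominal discounted values~\cite{NS}, and through the computation of the largest perturbation that a Markov chain tolerates~\cite{CFRS}. We know of no earlier description of the possible curves.

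The two closest results characterize other functions. Lehrer, Solan and Solan~\cite{LSS} determined how the value of an MDP can depend on the discount factor. Mossel and Peres~\cite{MP} showed that a finite automaton reading independent coins of bias $x$ can produce a coin of bias $f(x)$ exactly when $f:(0,1)\to(0,1)$ is a rational function over $\Qset$. Neither construction applies here, for two reasons:
\begin{compactitem}
\item {\em The radius is only an upper bound.} The environment may use less of it, and may decide this anew at every step. A Markov chain with the desired gain is useful only if the environment never wants to deviate from it.
\item {\em The obstruction is not local.} As the parabola shows, whether a function can be followed near $\theta$ depends on its values far from $\theta$, where it is no longer part of the curve.
\end{compactitem}

\smallskip\noindent{\bf Our contributions.} We identify the obstruction, which we call the {\em single-crossing law}, and prove a matching converse. The law has a short proof. The converse is the technical core of the paper.
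\begin{compactenum}
\item We characterize the robustness curves of {\em polytopic RMDPs} (Theorem~\ref{thm:main}). No unichain or aperiodicity assumption is made. Every such curve is already attained with interval uncertainty and a single decision of the agent.
\item We characterize the robustness curves of {\em constant-support} polytopic RMDPs, in which the environment cannot add or remove transitions (Theorem~\ref{thm:cs}). These are more rigid. If enlarging the radius costs nothing over some interval, then it costs nothing afterwards.
\item We characterize the {\em critical radii} of RMDPs with rational data, that is, the radii at which a rational guarantee is lost (Theorem~\ref{thm:radii}). For example, $1/\sqrt2$ is a critical radius and $(2-\sqrt2)/4$ is not. This result also holds for discounted-sum reward.
\end{compactenum}

\smallskip\noindent{\bf Related work.} We derive the law from a classical perturbation formula for Markov chains, in the tradition of Schweitzer~\cite{Schweitzer}. Our converse builds Bernoulli factories~\cite{KO} whose coins are controlled by an adversary, much like the sources of Santha and Vazirani~\cite{SV}. Its first step uses the scheme of~\cite{MP}, which tosses a block of coins and then stops or restarts. What we add is a way to make such a machine withstand the adversary. Monotonicity of a given parametric Markov chain is studied in~\cite{SJK}. Theorem~\ref{thm:radii} is similar in spirit to Lind's description of the entropies of topological Markov shifts by a condition on Galois conjugates~\cite{Lind}.

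\section{Preliminaries and Models}\label{sec:prelim}

We write $\Delta(S)$ for the probability distributions on a finite set $S$. An {\em interval of radii} is a set $I=[a,b]$ with $0\le a<b\le1$.

\smallskip\noindent{\bf Polytopic RMDPs.} We use the model of~\cite{CGKNZ}. A {\em polytopic RMDP} $\rmdp=(S,A,\uncert,r,s_0)$ has finite sets of states and actions, rewards $r:S\times A\to\Rset$, an initial state $s_0$, and a non-empty polytope $\uncert(s,a)\subseteq\Delta(S)$ for each state-action pair. In state $s$ the agent picks an action $a$, the environment picks $p\in\uncert(s,a)$, and the next state is drawn from $p$. Both players may use the whole history. When we describe a state without mentioning actions, all its actions have the same effect. The RMDP has {\em constant support}~\cite{MWW} if, for each $(s,a)$, all distributions in $\uncert(s,a)$ have the same support.

\smallskip\noindent{\bf Objective.} With $\sigma$ and $\pi$ ranging over policies of the agent and the environment, the long-run average value is
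\[
\val^*(\rmdp)=\sup_\sigma\inf_\pi\ \mathbb{E}^{\sigma,\pi}\Big[\liminf_{N\to\infty}\frac1{N}\sum_{t=0}^{N-1}r(s_t,a_t)\Big].
\]
A {\em pure positional} agent policy is a map $\sigma:S\to A$. A {\em vertex policy} of the environment fixes one vertex $\pi(s,a)$ of each polytope. Such a pair induces a Markov chain, whose expected long-run average reward we call its {\em gain}. We rely on the following known result. Its first part is from~\cite{CGKNZ}, building on~\cite{LL}. Its second part is positional optimality in finite MDPs~\cite{Puterman}.

\begin{theorem}[Positional optimality]\label{thm:known}
In a polytopic RMDP, $\val^*(\rmdp)$ is the maximum over pure positional $\sigma$ of the minimum over vertex policies $\pi$ of the gain of $(\sigma,\pi)$ from $s_0$. Against a fixed pure positional $\sigma$, no environment policy achieves less than the best vertex policy.
\end{theorem}

\noindent{\bf Problem statement.} From now on, each RMDP comes with {\em nominal} distributions $\delta(s,a)\in\uncert(s,a)$. For $\theta\in[0,1]$, let $\rmdp_\theta$ be the RMDP with uncertainty sets
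\[
\uncert_\theta(s,a)=(1-\theta)\,\delta(s,a)+\theta\,\uncert(s,a).
\]
The {\em robustness curve} of $\rmdp$ is $V(\theta)=\val^*(\rmdp_\theta)$. The sets $\uncert_\theta(s,a)$ grow with $\theta$, so $V$ is non-increasing. Our goal is to describe all functions $V$ that arise in this way.

Taking $\uncert(s,a)=\Delta(S)$ gives the contamination model. The definition also covers $L^1$- and $L^\infty$-balls within the support of $\delta(s,a)$, over the range of radii for which the boundary of the simplex does not clip them.

\section{Characterization of Robustness Curves}\label{sec:char}

We first recall a perturbation formula. We then state the characterization, prove its two directions, and discuss its consequences.

\subsection{Background on Perturbed Markov Chains}

Fix state rewards $r$, an initial state $s_0$ and a stochastic matrix $P$ with rows $P(s)$. Its gain $g$ and bias $h$ satisfy $Pg=g$ and $g+h=r+Ph$, and $g$ is constant on each recurrent class~\cite{Puterman}. Define the vector $\varphi_s$ to be $g$ if $s$ is transient and $h$ if $s$ is recurrent. The following identity is standard, and we include its proof for completeness.

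\begin{lemma}[Perturbation formula]\label{lem:pert}
Let $\tilde P$ be a stochastic matrix with the same transition graph as $P$, and let $\tilde g$ be its gain. Then
\[
\tilde g(s_0)-g(s_0)=\sum_{s\text{ reachable from }s_0} w_{\tilde P}(s)\,\big(\tilde P(s)-P(s)\big)\cdot\varphi_s ,
\]
where all weights $w_{\tilde P}(s)$ are positive.
\end{lemma}

\begin{proof}
Consider the chain $\tilde P$ started in $s_0$, and let $\mu$ be its Ces\`aro limit distribution. Let $w_{\tilde P}(s)$ be $\mu(s)$ if $s$ is recurrent, and the expected number of visits to $s$ if $s$ is transient. Since $\mu\tilde P=\mu$,
\[
\tilde g(s_0)=\mu r=\mu g+\mu(\tilde P-P)h.
\]
Telescoping the expectation of $g(s_t)$ gives $\mu g-g(s_0)=\sum_{t\ge0}\mathbb{E}\big[((\tilde P-P)g)(s_t)\big]$. Recurrent states contribute nothing to this sum, because $g$ is constant on their classes. The two identities together give the formula.
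\end{proof}

On the set of stochastic matrices with a given graph, the gain, the bias and the weights solve non-singular linear systems. Hence they are continuous rational functions of the entries, with coefficients in $\Qset$ if the rewards are rational.

\subsection{The Single-crossing Law}

\noindent{\bf Intuition.} At radius $\theta$, an optimal environment moves each transition from its nominal distribution towards a vertex. None of these moves can help the agent, as measured by the gain and bias at $\theta$, since the environment could otherwise move less. Now keep the directions and change the radius to $x$. By Lemma~\ref{lem:pert}, the same quantities at $\theta$ determine the sign of the change in gain, however far $x$ is from $\theta$. The gain need not be monotone in $x$, but it cannot return to its level at $\theta$.

\smallskip\noindent{\bf Formal definition.} Let $\rat$ be the set of real rational functions with no pole in $[0,1]$. For $f\in\rat$, put
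\[
D_f(x,\theta)=\frac{f(x)-f(\theta)}{x-\theta}\quad(x\ne\theta),\qquad D_f(\theta,\theta)=f'(\theta).
\]
This function is continuous on $[0,1]^2$. Given an interval of radii $I$, we say that $f$ is
\begin{compactitem}
\item {\em single-crossing on $I$} if $D_f(x,\theta)<0$ for all $x\in(0,1)$ and $\theta\in I\cap(0,1)$;
\item {\em strictly single-crossing on $I$} if $D_f(x,\theta)<0$ for all $x\in[0,1]$ and $\theta\in I$.
\end{compactitem}
For $f(x)=(x-\frac23)^2$ we have $D_f(x,\theta)=x+\theta-\frac43$. So $f$ is single-crossing on $[a,b]$ exactly when $b\le\frac13$. Together with the next theorem, this explains the example in the introduction.

\begin{theorem}[Characterization]\label{thm:main}
A function $V:[0,1]\to\Rset$ is the robustness curve of a polytopic RMDP if and only if it is non-increasing and there are $0=\theta_0<\dots<\theta_m=1$ and $f_1,\dots,f_m\in\rat$ such that, for each $i$ and $I_i=[\theta_{i-1},\theta_i]$,
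\begin{compactenum}
\item $V=f_i$ on $I_i\cap(0,1)$, and
\item $f_i$ is constant or single-crossing on $I_i$.
\end{compactenum}
\end{theorem}

\begin{proof}[Proof of necessity]
For a pure positional $\sigma$ and a vertex policy $\pi$, let $e_s=\pi(s,\sigma(s))-\delta(s,\sigma(s))$. Let $P_x$ be the matrix with rows $\delta(s,\sigma(s))+xe_s$. Its graph is the same for all $x\in(0,1)$, so its gain from $s_0$ is a rational function $f_{\sigma\pi}(x)$ on $(0,1)$. This function is bounded and therefore lies in $\rat$. By Theorem~\ref{thm:known},
\[
V=\max_\sigma\min_\pi f_{\sigma\pi}\quad\text{on }(0,1).
\]
Cut $[0,1]$ at the finitely many points where two distinct functions $f_{\sigma\pi}$ meet. Inside each resulting interval $I_i$ their order is fixed. Hence there is a pair $(\sigma,\pi)$ with $V=f_{\sigma\pi}=\min_{\pi'}f_{\sigma\pi'}$ in the interior of $I_i$, and by continuity on $I_i\cap(0,1)$. Put $f_i=f_{\sigma\pi}$.

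Fix $\theta\in I_i\cap(0,1)$. Take the vectors $\varphi_s$ of $P_\theta$, and put $c_s=e_s\cdot\varphi_s$ for each reachable state $s$. The environment of $\rmdp_\theta$ may replace the single row $P_\theta(s)$ by $P_{\theta/2}(s)$. This preserves the graph and, by Theorem~\ref{thm:known}, cannot lower the gain. By Lemma~\ref{lem:pert}, the change in gain is a positive multiple of $-c_s$. Hence $c_s\le0$.

Applying Lemma~\ref{lem:pert} to $P_\theta$ and $P_x$ gives
\begin{equation}\label{eq:law}
D_{f_i}(x,\theta)=\sum_{s\text{ reachable}}w_{P_x}(s)\,c_s\qquad\text{for all }x\in(0,1),
\end{equation}
where the case $x=\theta$ follows by continuity. If all $c_s$ vanish, then $f_i$ is constant. Otherwise the sum is negative for every $x\in(0,1)$.
\end{proof}

\subsection{Realizing Single-crossing Functions}

\noindent{\bf Coin machines.} A {\em machine} is a finite graph with a start node and three kinds of nodes:
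\begin{compactitem}
\item a {\em terminal} carries a real payoff;
\item a {\em chance node} has a fixed distribution over its successors;
\item a {\em coin node} $s$ has a tails successor $s^0$ and a heads successor $s^1$.
\end{compactitem}
We require that from every node a terminal is reached almost surely, even if the outcomes of the coins are chosen adaptively. Let $u_x(s)$ be the expected payoff from $s$ when all coins independently show heads with probability $x$. The machine {\em realizes $f$ on $I$} if $u_x(\mathrm{start})=f(x)$ for all $x\in[0,1]$ and
\begin{equation}\label{eq:heads}
u_\theta(s^1)\le u_\theta(s^0)\qquad\text{for every coin node $s$ and every }\theta\in I.
\end{equation}
We view a machine as an RMDP with one action. Terminals become absorbing states whose reward is their payoff, and all other rewards are $0$. At coin nodes, the environment chooses the probability of heads.

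\begin{lemma}\label{lem:machine}
Suppose that a machine realizes $f$ on $I$. Let $\theta\in I$ and $0\le\theta'\le\theta$. If the environment chooses each heads probability from $[\theta',\theta]$, then the value is $f(\theta)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:heads}, $u_\theta(s_t)$ is a bounded submartingale under every environment policy. It converges almost surely to the payoff of the terminal reached, which is the long-run average reward. So the value is at least $f(\theta)$. Always choosing $\theta$ attains this bound.
\end{proof}

In particular, give each coin the nominal heads probability $0$ and the uncertainty set $[0,1]$. The robustness curve of the machine then equals $f$ on $I$.

\begin{theorem}[Realization]\label{thm:real}
If $f\in\rat$ is single-crossing on $I$, then some machine realizes $f$ on $I$. If $f$ is a polynomial over $\Qset$ that is strictly single-crossing on $I$, then the machine can be chosen acyclic and with rational data.
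\end{theorem}

\begin{proof}[Proof sketch; the full proof is in Appendix~\ref{app:real}]
We first treat functions with $f'<0$ on all of $[0,1]$. For these, a block of coins followed by a possible restart suffices, provided that $f$ is written with a nearly constant denominator.

A strictly single-crossing $f$ may increase outside $I$. We write it as the diagonal $f(x)=G(x,x)$ of a function $G(x,y)$ that decreases in $x$ everywhere and decreases in $y$ whenever $x\in I$. The single-crossing law is what makes this possible. A first block of coins plays the role of $y$, and selects a decreasing function of $x$ to be realized as above.

Finally, we remove zeros of $D_f$ on the boundary by induction on their order.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
The function $V$ is $K$-Lipschitz on $(0,1)$ for some $K>0$. For each $i$ we use three RMDPs:
\begin{compactitem}
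\item The first has a curve $U_i$ that equals $f_i$ on $I_i$. It is given by Theorem~\ref{thm:real} and Lemma~\ref{lem:machine}, or is a single absorbing state if $f_i$ is constant.
\item The second has the curve $L_i(\theta)=f_i(\theta_i)-K(\theta-\theta_i)$. It is one coin with payoff $L_i(0)$ on tails and $L_i(1)$ on heads.
\item The third starts in a state of reward $V(1)$. It stays there with a probability in $[0,\theta]$, and otherwise moves to an absorbing state of reward $V(0)$. Its curve is $J(\theta)=V(0)$ for $\theta<1$ and $J(1)=V(1)$.
\end{compactitem}
Add a cycle of three waiting states, each of reward $V(\theta_{i-1})$. From the $j$-th waiting state, the play enters the $j$-th RMDP with a probability in $[0,\theta]$, and otherwise continues along the cycle. For $\theta>0$, the environment can enter any one of the three RMDPs almost surely, or wait forever. The value of the cycle is therefore
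\[
W_i(\theta)=\min\{V(\theta_{i-1}),\,U_i(\theta),\,L_i(\theta),\,J(\theta)\}\quad(\theta>0),\qquad W_i(0)=V(\theta_{i-1}).
\]
In a new initial state the agent chooses one of the $m$ cycles, so the resulting curve is $\max_iW_i$.

Let $0<\theta<1$. If $\theta\in I_i$, then $U_i(\theta)=V(\theta)$ and the other three terms are at least $V(\theta)$, so $W_i(\theta)=V(\theta)$. If $\theta<\theta_{i-1}$, then $W_i(\theta)\le V(\theta_{i-1})\le V(\theta)$. If $\theta>\theta_i$, then $W_i(\theta)\le L_i(\theta)\le V(\theta)$. Hence $\max_iW_i=V$ on $(0,1)$.

At $\theta=0$ the maximum is $V(\theta_0)=V(0)$. At $\theta=1$ every $W_i$ is at most $J(1)=V(1)$. Equality holds for $i=m$, because $U_m(1)=L_m(1)=f_m(1)\ge V(1)$.
\end{proof}

\subsection{Discussion and Implications}

\noindent{\bf Intervals are universal.} General polytopes express more uncertainty sets than the interval MDPs of~\cite{GLD}, but the construction above shows that they produce no additional curves.

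\begin{cor}
Every robustness curve of a polytopic RMDP is also the curve of an RMDP in which the agent makes a single decision and every non-singleton uncertainty set is a probability interval over two successors.
\end{cor}

\noindent{\bf Constant support.} The waiting states use transitions that the environment can switch off completely. If the transition graph is known, this is impossible, and further restrictions appear.

\begin{theorem}[Constant support, proof in Appendix~\ref{app:cs}]\label{thm:cs}
A function $V:[0,1]\to\Rset$ is the robustness curve of a constant-support polytopic RMDP if and only if there are $0=\theta_0<\dots<\theta_m=1$ and $f_1,\dots,f_m\in\rat$ such that, for each $i$ and $I_i=[\theta_{i-1},\theta_i]$,
\begin{compactenum}
\item $V=f_i$ on $I_i$,
\item $f_i$ is strictly single-crossing on $I_i$, except that $f_m$ may instead be constant, and
\item $f_i(0)\le V(0)$.
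\end{compactenum}
\end{theorem}

\begin{cor}\label{cor:pause}
Let $V$ be the robustness curve of a constant-support polytopic RMDP. If a one-sided derivative of $V$ vanishes at $\theta$, then $V$ is constant on $[\theta,1]$. If $V$ is concave and piecewise affine, then it is affine.
\end{cor}

\begin{proof}
By condition~2, only a constant last piece can have slope zero. If a concave piecewise affine function has a kink, then the piece after the kink violates condition~3.
\end{proof}

Both statements fail without constant support: $\min\{1,2-2\theta\}$ is a robustness curve by Theorem~\ref{thm:main}.

\smallskip\noindent{\bf Approximate shapes.} The restrictions above concern exact equality. Up to an arbitrarily small error, only monotonicity remains. In particular, there is no general principle of increasing or diminishing cost of robustness.

\begin{cor}
Every continuous non-increasing function on $[0,1]$ is a uniform limit of robustness curves of constant-support polytopic RMDPs.
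\end{cor}

\begin{proof}
Its Bernstein approximations are non-increasing polynomials that converge to it uniformly. Subtracting $\varepsilon\theta$ makes them strictly single-crossing on $[0,1]$, so Theorem~\ref{thm:cs} applies with $m=1$.
\end{proof}

\section{Critical Radii of Long-run Average RMDPs}\label{sec:radii}

Suppose that the agent must guarantee reward $v$, and we wish to know how much uncertainty it can tolerate. The answer is the {\em critical radius} $\sup\{\theta: V(\theta)\ge v\}$. Call an RMDP {\em rational} if its rewards, nominal distributions and polytope vertices are rational. For such RMDPs, the single-crossing law becomes an arithmetic condition.

\begin{theorem}[Critical radii]\label{thm:radii}
A number $\alpha\in(0,1)$ is the critical radius of some rational polytopic RMDP for some threshold $v\in\Qset$ if and only if $\alpha$ is algebraic and is the only root of its minimal polynomial in $(0,1)$.
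\end{theorem}

\begin{proof}
Let $\alpha$ be a critical radius. Since $V$ is continuous on $(0,1)$, we have $V(\alpha)=v$, and $V<v$ to the right of $\alpha$. Take the pieces from the necessity proof of Theorem~\ref{thm:main}, and choose $i$ with $\theta_{i-1}\le\alpha<\theta_i$. Then $f_i$ is not constant, so it is single-crossing on $I_i$. Hence $\alpha$ is the only zero of $f_i-v$ in $(0,1)$. Since the RMDP is rational, $f_i-v\in\Qset(x)$. Its numerator in lowest terms is a non-zero polynomial over $\Qset$ whose only root in $(0,1)$ is $\alpha$. The minimal polynomial of $\alpha$ divides it.

Conversely, let $f$ be the minimal polynomial of $\alpha$, with its sign chosen so that $f'(\alpha)<0$. By irreducibility, neither $0$ nor $1$ is a root of $f$. Thus $D_f(x,\alpha)=f(x)/(x-\alpha)$ is negative on $[0,1]$. By compactness, $f$ is strictly single-crossing on some interval $I$ with $\alpha$ in its interior. Theorem~\ref{thm:real} and Lemma~\ref{lem:machine} give a rational RMDP whose curve equals $f$ on $I$. This curve is non-increasing and changes sign at $\alpha$, so its critical radius for $v=0$ is $\alpha$.
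\end{proof}

\begin{remark}[Discounted-sum reward]
Theorem~\ref{thm:radii} also holds for discounted-sum reward with any fixed rational discount factor $\gamma\in(0,1)$. For necessity, let each pair $(s,a)$ move with probability $1-\gamma$ to a new absorbing state of reward $r(s,a)$, and otherwise behave as before. This commutes with scaling by $\theta$, and the new long-run average value is $1-\gamma$ times the discounted value. For sufficiency, pad the acyclic machine so that all paths to terminals have the same length $d$. Its discounted value is then $\gamma^d/(1-\gamma)$ times its long-run average value.
\end{remark}

\smallskip\noindent{\bf Concluding remarks.} We described exactly how the long-run average value of a polytopic RMDP can depend on the radius of its uncertainty sets, with and without constant support, and which radii can be critical. Our constructions use polynomial approximation and give no explicit bound on the number of states. It would be interesting to determine the smallest RMDP with a given curve. The corresponding characterizations for a fixed agent policy, and for several independent radii, also remain open.

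\newpage
\appendix
\begin{center}\Large Appendix\end{center}

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

A polynomial $p$ of degree at most $N$ has a unique {\em Bernstein expansion}
\[
p(y)=\sum_{j=0}^Np_j\binom Nj y^j(1-y)^{N-j}.
\]
The coefficients $p_j$ are rational linear combinations of the ordinary coefficients. We use the following classical fact, which goes back to Bernstein.

\begin{lemma}\label{lem:bern}
Consider a compact family of polynomials of bounded degree. The following hold for all large $N$ and all members $p$. If every member is positive on $[0,1]$, then all $p_j$ are positive. If every member has a negative derivative on $[0,1]$, then $p_0>p_1>\dots>p_N$.
\end{lemma}

\begin{proof}
The $j$-th coefficient of $y^i$ is $\frac{j(j-1)\cdots(j-i+1)}{N(N-1)\cdots(N-i+1)}$. Hence $p_j=p(j/N)+O(1/N)$, uniformly in $j$ and $p$. This gives the first claim. The second follows by applying the first to $-p'$, whose coefficients in degree $N-1$ are $N(p_j-p_{j+1})$.
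\end{proof}

A {\em block} is a binary tree of coin nodes that tosses $N$ coins and then moves to a node depending only on the number $j$ of heads. Suppose that the values $u_\theta$ of these nodes are non-increasing in $j$. Then~\eqref{eq:heads} holds at $\theta$ throughout the block, since for each outcome of the remaining coins, heads increases $j$ by one.

The proof has three steps. We treat decreasing functions, then strictly single-crossing functions, and then the general case. Write $I=[a,b]$.

\paragraph{Step 1: Decreasing functions.} We show that every $g\in\rat$ with $g'<0$ on $[0,1]$ is realized on $[0,1]$.

Let $q_*$ be a denominator of $g$ that is positive on $[0,1]$. Multiply $q_*$ by a polynomial that approximates $1/q_*$ in $C^1[0,1]$. This gives a polynomial $q$, as close to the constant $1$ in $C^1$ as we wish, such that $p=gq$ is also a polynomial. For a close enough approximation, $q>0$ on $[0,1]$ and
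\[
(p-zq)'=q'\,(g-z)+q\,g'<0\quad\text{on }[0,1],\qquad\text{for all }z\in[g(1),g(0)].
\]
By Lemma~\ref{lem:bern}, for some $N$ all $q_j$ are positive and $p_j-zq_j$ is decreasing in $j$ for all these $z$. Scale $p$ and $q$ by a common positive constant so that all $q_j\le1$.

The machine starts with a block of $N$ coins. After $j$ heads, it stops with probability $q_j$ and pays $p_j/q_j$. Otherwise it restarts. Each round stops with probability at least $\min_jq_j>0$, whatever the coins show. The value $z=u_x(\mathrm{start})$ satisfies $z=p(x)+(1-q(x))z$, so $z=g(x)$. The value after $j$ heads is $z+(p_j-zq_j)$, which decreases in $j$. Hence~\eqref{eq:heads} holds on $[0,1]$.

If $g$ is a polynomial over $\Qset$, we take $q=1$. The machine is then acyclic and has rational data.

\paragraph{Step 2: Strictly single-crossing functions.} Let $f$ be strictly single-crossing on $I$. By compactness, so is $\tilde f(x)=f(x)+\varepsilon x$ for some $\varepsilon>0$. We first construct a smooth function $\tilde G$ on $[0,1]^2$ with
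\begin{equation}\label{eq:G}
\partial_x\tilde G<0,\qquad \tilde G(x,y)=\tilde f(x)\ \text{ for }x\in I,\qquad \tilde G(y,y)=\tilde f(y).
\end{equation}
These conditions are preserved by convex combinations whose weights depend only on $y$. By a partition of unity, it suffices to satisfy them for $y$ in a neighbourhood of an arbitrary point $y_0\in[0,1]$. Note that $\tilde f'<0$ on a neighbourhood of $I$.
\begin{compactitem}
\item {\em Case $y_0\in I$.} Take a smooth $g$ with $g'<0$ on $[0,1]$ that agrees with $\tilde f$ on a neighbourhood of $I$. Put $\tilde G(x,y)=g(x)$.
\item {\em Case $y_0\notin I$.} Strict single-crossing gives $\tilde f(y_0)>\tilde f(a)$ if $y_0<a$, and $\tilde f(y_0)<\tilde f(b)$ if $y_0>b$. So there is a smooth $g$ with $g'<0$ on $[0,1]$ that agrees with $\tilde f$ on $I$ and at $y_0$. Let $\chi$ be a smooth function that is $0$ on $I$ and $1$ near $y_0$. Put
\[
\tilde G(x,y)=g(x)+\chi(x)\big(\tilde f(y)-g(y)\big).
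\]
For $y$ near $y_0$ we have $\chi(y)=1$ and the last factor is small, so~\eqref{eq:G} holds.
\end{compactitem}
The function $G(x,y)=\tilde G(x,y)-\varepsilon y$ now satisfies
\begin{equation}\label{eq:G2}
G(x,x)=f(x),\qquad\partial_xG<0\ \text{ on }[0,1]^2,\qquad\partial_yG<0\ \text{ on }I\times[0,1].
\end{equation}
We can write $G(x,y)=f(x)+(y-x)H(x,y)$, where $H(x,y)=\int_0^1\partial_yG(x,x+t(y-x))\,dt$ is smooth. Replace $H$ by a polynomial over $\Qset$ that is close to it in $C^1([0,1]^2)$. The identity in~\eqref{eq:G2} is unaffected, and the strict inequalities persist by compactness.

Now $G$ is a polynomial in $y$ with coefficients in $\rat$. Let $g_0(x),\dots,g_N(x)$ be its Bernstein coefficients in $y$. Apply Lemma~\ref{lem:bern} to the families $\{-\partial_xG(x,\cdot):x\in[0,1]\}$ and $\{G(\theta,\cdot):\theta\in I\}$. For large $N$ we get
\[
g_j'<0\ \text{ on }[0,1]\text{ for every }j,\qquad g_0>g_1>\dots>g_N\ \text{ on }I.
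\]
The machine starts with a block of $N$ coins. After $j$ heads, it enters the machine for $g_j$ from Step~1. Its value at bias $x$ is $G(x,x)=f(x)$. Condition~\eqref{eq:heads} holds in the first block because the $g_j$ are ordered on $I$, and elsewhere by Step~1.

If $f$ is a polynomial over $\Qset$, then so are all $g_j$. This proves the second claim of the theorem.

\paragraph{Step 3: Zeros on the boundary.} We claim that $f\in\rat$ is single-crossing on $I$ if and only if
\begin{equation}\label{eq:three}
f'<0\ \text{ on }I\cap(0,1),\qquad D_f(\cdot,a)<0\ \text{ on }(0,1],\qquad D_f(\cdot,b)<0\ \text{ on }[0,1).
\end{equation}
Suppose that $f$ is single-crossing. The first condition is immediate, so $f$ strictly decreases on $I$. This gives the second condition for $a<x\le b$. For $0<x\le a$ it is part of the definition. For $x>b$, any $\theta\in(a,b)$ gives $f(x)\le f(\theta)<f(a)$. The third condition is symmetric.

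Conversely, assume~\eqref{eq:three}. For $x\in I$, the sign of $D_f(x,\theta)$ follows from the first condition. For $x\notin I$, compare $f(x)$ and $f(\theta)$ through the endpoint of $I$ that lies between $x$ and $\theta$. The same argument shows that $f$ is strictly single-crossing if, in addition, $D_f(0,a)<0$ and $D_f(1,b)<0$.

Let $f$ be single-crossing on $I$. Let $k\ge0$ be the order of vanishing of $D_f(\cdot,a)$ at $0$, and let $l\ge0$ be that of $D_f(\cdot,b)$ at $1$. We use induction on $k+l$. If $k=l=0$, then Step~2 applies.

\smallskip\noindent{\em Perturbations.} We call $\psi\in\rat$
\begin{compactitem}
\item {\em neutral at $0$} if $D_\psi(x,a)=O(x^k)$ as $x\to0$;
\item {\em improving at $0$} if $k\ge1$ and $D_\psi(x,a)=-\kappa x^{k-1}+O(x^k)$ for some $\kappa>0$.
\end{compactitem}
The same notions at $1$ are defined with $b$, $l$ and powers of $1-x$ in place of $a$, $k$ and powers of $x$.

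Suppose that $\psi$ is neutral or improving at each of the two ends. The ratio $D_\psi(\cdot,a)/D_f(\cdot,a)$ is continuous on $(0,1]$, and at $0$ it is bounded or tends to $+\infty$. So it is bounded below. The same holds for $D_\psi(\cdot,b)/D_f(\cdot,b)$ on $[0,1)$.

The ratio $\psi'/f'$ is also bounded below on $I\cap(0,1)$. This needs an argument only near $0$ if $a=0$, and near $1$ if $b=1$. If $a=0$, then $f(x)-f(0)=xD_f(x,0)$, so $f'$ vanishes to order exactly $k$ at $0$. In the same way, $\psi'$ is either $O(x^k)$ or $-\kappa kx^{k-1}+O(x^k)$. So the ratio is bounded or tends to $+\infty$. The case $b=1$ is symmetric.

It follows that $f+\varepsilon\psi$ satisfies~\eqref{eq:three} for all small $\varepsilon>0$. Its order of vanishing is unchanged at a neutral end and drops by one at an improving end.

\smallskip\noindent{\em Case $k,l\ge1$.} Let $\Gamma(x)=(x-a)(b-x)x^{k-1}(1-x)^{l-1}$, which is non-negative on $I$. The function $x\Gamma(x)$ is neutral at $0$, and improving at $1$ with $\kappa=1-a$. The function $-(1-x)\Gamma(x)$ is improving at $0$ with $\kappa=b$, and neutral at $1$. For small $\varepsilon>0$, the induction hypothesis therefore realizes
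\[
f^0=f+\varepsilon x\Gamma\qquad\text{and}\qquad f^1=f-\varepsilon(1-x)\Gamma
\]
on $I$. Toss one coin, and enter the machine for $f^0$ on tails and for $f^1$ on heads. The value is $(1-x)f^0+xf^1=f$. Condition~\eqref{eq:heads} holds at the new coin because $f^1-f^0=-\varepsilon\Gamma\le0$ on $I$.

\smallskip\noindent{\em Case $k\ge1$, $l=0$.} Let $c=f(a)$ and
\[
\psi(x)=\frac{(1-x)(f(x)-c)}{x}=(1-x)(x-a)\frac{D_f(x,a)}x .
\]
Since $k\ge1$, we have $\psi\in\rat$ and $D_\psi(x,a)=(1-x)D_f(x,a)/x$. So $\psi$ is improving at $0$. It is neutral at $1$ because $l=0$. For small $\varepsilon\in(0,1)$, the induction hypothesis realizes $f^1=f+\varepsilon\psi$ on $I$.

Toss one coin. On heads, enter the machine for $f^1$. On tails, stop with payoff $c$ with probability $\varepsilon$, and otherwise return to the coin. A terminal is reached almost surely, whatever the coins show. The value $z$ at bias $x$ is the unique solution of
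\[
z=xf^1(x)+(1-x)\big(\varepsilon c+(1-\varepsilon)z\big),
\]
and $z=f(x)$ solves this equation. The value of heads minus the value of tails is $\varepsilon(f(x)-c)/x$, which is non-positive on $I$. So~\eqref{eq:heads} holds.

\smallskip\noindent{\em Case $k=0$, $l\ge1$.} The function $-f(1-x)$ is single-crossing on $[1-b,1-a]$, with the two orders exchanged. Realize it by the previous case. Then swap heads with tails and negate all payoffs. The resulting machine realizes $f$ on $I$. \qed

\section{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

\paragraph{Necessity.} We continue the necessity proof of Theorem~\ref{thm:main}. For a fixed $\sigma$, the transition graph now depends neither on the environment nor on the radius. So $f_{\sigma\pi}$ is the gain on all of $[0,1]$, and $V=f_i$ on $I_i$. The number $f_i(0)$ is the nominal gain of $\sigma$, which is at most $V(0)$. This proves conditions~1 and~3.

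The argument for $c_s\le0$ applies to every $\theta\in I_i$ with $\theta>0$. If $0\in I_i$, the inequality extends to $\theta=0$ by continuity. Equation~\eqref{eq:law} now holds for all $x\in[0,1]$ and $\theta\in I_i$. So $f_i$ is constant or strictly single-crossing on $I_i$.

Suppose that $f_i$ is a constant $c$, and fix $\theta$ in the interior of $I_i$. By~\eqref{eq:law}, all $c_s$ vanish. Let $s$ be reachable, write $\delta_s=\delta(s,\sigma(s))$, and let $p\in\uncert(s,\sigma(s))$. Replacing the row $P_\theta(s)$ by $\delta_s+\theta(p-\delta_s)$ preserves the graph and cannot lower the gain. Hence Lemma~\ref{lem:pert} gives $(p-\delta_s)\cdot\varphi_s\ge c_s=0$.

Now compare $P_\theta$ with the chain of $\sigma$ and an arbitrary vertex policy $\pi'$ at an arbitrary radius $x$. Each term in Lemma~\ref{lem:pert} is a positive multiple of $x(p-\delta_s)\cdot\varphi_s-\theta c_s\ge0$, where $p=\pi'(s,\sigma(s))$. So $f_{\sigma\pi'}(x)\ge c$, and therefore $V\ge c$ on $[0,1]$. Since $V$ is non-increasing, it equals $c$ on $[\theta_{i-1},1]$. Merging the first constant piece with all later pieces gives condition~2.

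\paragraph{Sufficiency.} By conditions~1 and~2, $V$ is non-increasing and $K$-Lipschitz for some $K>0$. For each $i$ we build a constant-support RMDP whose curve equals $V$ on $I_i$ and is at most $V$ on $[0,1]$. Letting the agent choose among these RMDPs then gives the curve $V$. For a constant last piece, one absorbing state suffices. So fix a strictly single-crossing piece $f=f_i$ on $I=I_i=[a,b]$.

\paragraph{Step 1: Matching a function on $I$.} Let $u$ be any function that is strictly single-crossing on $I$. We construct a constant-support RMDP whose curve equals $u$ on $I\cup\{0\}$.

By compactness, there is $\varepsilon>0$ such that $u$ has no pole in $[-\varepsilon,1+\varepsilon]$ and $D_u<0$ on $[-\varepsilon,1+\varepsilon]\times I$. Let $\xi(\theta)=(\theta+\varepsilon)/(1+2\varepsilon)$. Then $u\circ\xi^{-1}$ is strictly single-crossing on $\xi(I)$, so Theorem~\ref{thm:real} realizes it there. Give each coin the nominal heads probability $\xi(0)$ and the uncertainty set $[\xi(0),\xi(1)]\subset(0,1)$. At radius $\theta$ this set becomes $[\xi(0),\xi(\theta)]$. By Lemma~\ref{lem:machine}, the value is $u(\theta)$ for $\theta\in I$. At radius $0$ all coins have bias $\xi(0)$, so the value is $u(0)$.

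\paragraph{Step 2: Falling quickly to the right of $I$.} Put $c=f(a)$ and $u=2f-c$, which is strictly single-crossing on $I$. We construct a constant-support RMDP whose curve $U$ satisfies
\begin{equation}\label{eq:right}
U=u\ \text{ on }I\cup\{0\},\qquad U(\theta)\le u(b)-2K(\theta-b)\ \text{ for }\theta\ge b.
\end{equation}
Let $\ell(\theta)=u(b)-(4K/b)(\theta-b)$. Since $u$ is $2K$-Lipschitz on $I$, we have $\ell\ge u$ on $I$. For a small $\eta\in(0,\frac12)$, the function $\tilde u=(u-\eta\ell)/(1-\eta)$ is strictly single-crossing on $I$. Step~1 gives an RMDP whose curve is $\ell$ on $[0,1]$, and another whose curve equals $\tilde u$ on $I\cup\{0\}$. A new initial state enters the first with a probability in $[\eta,\eta+\theta/2]$, and otherwise enters the second.

On $I$ we have $\ell\ge\tilde u$, so the choice $\eta$ is optimal for the environment. At radius $0$ this choice is forced. In both cases the value is $\eta\ell+(1-\eta)\tilde u=u$. For $\theta\ge b$, the second RMDP has value at most $\tilde u(b)=u(b)$, and the environment can enter the first with probability at least $b/2$. This proves~\eqref{eq:right}.

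\paragraph{Step 3: Staying low to the left of $I$.} Place a path of $N$ states before the RMDP of Step~2, and let $\rho=2^{-1/N}$. From each of these states, the play advances with a probability in $[\rho(1-\theta/2),\rho]$, and otherwise moves to an absorbing state of reward $c$. The support is constant. The probability of traversing the whole path ranges over $[\frac12(1-\theta/2)^N,\frac12]$. Since $U$ is non-increasing and $U(a)=c$, the new curve is
\[
W(\theta)=\begin{cases}
c+\frac12\big(U(\theta)-c\big),&\theta\ge a,\\[2pt]
c+\frac12(1-\theta/2)^N\big(U(\theta)-c\big),&\theta<a.
\end{cases}
\]
By~\eqref{eq:right}, $W=f$ on $I$, and $W(\theta)\le f(b)-K(\theta-b)\le V(\theta)$ for $\theta\ge b$.

It remains to choose $N$ so that $W\le V$ on $[0,a)$ when $a>0$. Each piece to the left of $a$ has a negative derivative on its closed interval. Hence $V(\theta)-c\ge\kappa(a-\theta)$ on $[0,a]$ for some $\kappa>0$. The curve $U$ is Lipschitz by the necessity part, and $U(a)=c$. So the ratio
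\[
Q(\theta)=\frac{U(\theta)-c}{2\,(V(\theta)-c)}
\]
is bounded on $[0,a)$ and Lipschitz near $0$. By condition~3,
\[
Q(0)=\frac{f(0)-c}{V(0)-c}\le1.
\]
Therefore $Q(\theta)\le1+C\theta$ on $[0,a)$ for some $C>0$ that does not depend on $N$. For $N\ge2C$ we obtain
\[
\frac{W(\theta)-c}{V(\theta)-c}=(1-\theta/2)^N\,Q(\theta)\le e^{-C\theta}(1+C\theta)\le1 .
\]
Thus $W\le V$ on $[0,1]$ and $W=V$ on $I$, as required. \qed

\end{document}
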